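# THE TIME A PERFORMANCE-WEIGHTED MIXTURE OF LMS FILTERS NEEDS TO FIND THE MODEL ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how long the LMS-Bayesian mixture of Kozat and Singer takes to settle on the correct predictor order. The data form a fixed Gaussian autoregression of order $p$. The filters have orders $1,\dots,m$ with $m>p$, start from zero, and share a step size $\mu\to0$. Each filter learns on the time scale $1/\mu$, but the settling time of the mixture has scale $\mu^{-3/2}$. We find its limit law, which is nonzero with probability at least $1/2$ whenever $m\ge2p$. If the autocovariances at lags $p+1,\dots,m$ are nonzero, the mixture meanwhile follows a random order, and its excess mean-square error (MSE) exceeds that of its best filter by an explicit factor. We then weight the $i$th of $n$ past errors by $(i/n)^\alpha$ and find the worst-case exponent of the settling time for every $\alpha\ge0$. The scale $1/\mu$ is recovered for all Gaussian autoregressions if and only if $0<\alpha<1$.

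***Index Terms*—** LMS, model mixture, order selection, transient analysis, operator convexity

## I. INTRODUCTION

This paper concerns the LMS-Bayesian predictor [1], [2], which runs LMS filters of several orders and weights them by their accumulated squared errors. According to [1], on stationary Gaussian data and for suitable step sizes, the weights eventually concentrate on the correct order. We ask how many samples this takes.

One might expect the answer $1/\mu$. An unnecessary tap raises the MSE by an amount of order $\mu$, which should become visible in the accumulated error after about $1/\mu$ samples. This reasoning overlooks the errors made while learning. Every sufficiently long filter pays the same leading-order price for learning, whatever its length or speed. The tie is broken by Gaussian fluctuations of size $\mu^{-1/2}$, which stop changing once the filters have converged. If they favor a filter that is too long, a penalty of order $\mu$ per sample needs about $\mu^{-3/2}$ samples to reverse the decision.

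The algorithm is as follows. For $1\le k\le m$, let $\phi_k(n)=[x(n-1),\dots,x(n-k)]^T$, $w_k(0)=0$, and

$$\hat x_k(n)=w_k(n-1)^T\phi_k(n),\quad e_k(n)=x(n)-\hat x_k(n),\quad w_k(n)=w_k(n-1)+\mu e_k(n)\phi_k(n).$$

Given $c>0$ and $\alpha\ge0$, the mixture predicts $\hat x(n)=\sum_k u_k(n)\hat x_k(n)$, where

$$u_k(n+1)=\frac{e^{-c\,l_k(n)}}{\sum_{j=1}^m e^{-c\,l_j(n)}},\qquad l_k(n)=\sum_{i=1}^n (i/n)^\alpha e_k(i)^2. \tag{1}$$

The algorithm of [1] is the case $\alpha=0$. Other values are just as cheap, since $l_k(n)=(1-1/n)^\alpha l_k(n-1)+e_k(n)^2$.

Section II reviews related work. Section III states the three theorems and then proves them, without the independence assumption. Section IV works out examples.

## II. BACKGROUND

The results of [1] concern $n\to\infty$ at fixed $\mu$ and give no time scale. The earlier mixture of [3] uses least-squares filters. For those filters, selection by accumulated prediction error is well understood: it is consistent, and each extra parameter costs about $\sigma^2\log n$, where $\sigma^2$ is the innovation variance [4], [5]. Combinations whose weights are trained by a gradient rule have been analyzed in steady state [6] and in transient [7], but their weights do not retain the whole error history as (1) does.

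Van Erven, Grünwald and de Rooij [8] showed that accumulated loss can favor a predictor long after it has ceased to be best, and called this the catch-up phenomenon. Ing [9] studied discarding early errors for least-squares autoregression. The power weights in (1) come from the weighted rolling validation of Zhang and Lei [10], who treat independent samples and estimators with vanishing error. To our knowledge, the scale $\mu^{-3/2}$, its limit law, and the sharp range $0<\alpha<1$ are new.

Several of our tools are known. We use the LMS energy identity [11] and the operator convexity of negative powers [12]. Lemma 1 is a stability result of the kind proved in [13], and we include a short proof for our setting. Lemma 2 uses the perturbation expansion of [14]. Recent small-step theory [15], [16] gives moment bounds and Gaussian limits for the iterates of one filter. Here we need differences between the accumulated losses of several filters, uniformly over an infinite horizon.

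## III. SETTLING-TIME RESULTS FOR THE LMS-BAYESIAN ALGORITHM

Throughout, $x$ is a stationary, causal autoregression

$$x(n)=\sum_{j=1}^p a_jx(n-j)+\varepsilon(n),\qquad a_p\ne0,\quad 1\le p<m,$$

with $\varepsilon(n)$ i.i.d. $N(0,\sigma^2)$ and $\sigma>0$. Write $a=[a_1,\dots,a_p]^T$, $r_j=E[x(n)x(n-j)]$ and $R_k=E[\phi_k\phi_k^T]$. Vectors are padded with zeros as needed. All limits are taken as $\mu\to0$, with the process, $m$, $c$ and $\alpha$ fixed.

Fix $\eta\in(0,1)$, and define the settling time $\tau$ and a constant $\beta$ by

$$\tau=\sup\{n\ge1:\ u_p(n+1)<1-\eta\},\qquad \beta=\frac{\sigma^2r_0}{2(1+\alpha)},$$

with $\sup\emptyset=0$. Let $(G_p,\dots,G_m)$ be a centered Gaussian vector with

$$E[G_jG_k]=\sigma^2\int_0^\infty (e^{-tR_j}a)^TR_m(e^{-tR_k}a)\,dt. \tag{2}$$

**Theorem 1:** *Let $\alpha=0$.*

*(a) In distribution,*

$$\mu^{3/2}\tau\ \to\ T=\max_{p<k\le m}\frac{(G_p-G_k)_+}{\beta(k-p)}.$$

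*If $r_j\ne0$ for some $p<j\le m$, then $\Pr(T>0)\ge1/2$. This condition always holds when $m\ge2p$.*

*(b) Suppose $r_{p+1},\dots,r_m$ are all nonzero. Let $n=n(\mu)$ satisfy $\mu n/\log(1/\mu)\to\infty$ and $\mu^{3/2}n\to s\in[0,\infty)$. Then the weight vector $u(n+1)$ converges in distribution to the unit vector at*

$$K(s)=\arg\min_{p\le k\le m}\,(G_k+\beta ks).$$

*Each of the orders $p,\dots,m$ has positive probability of being $K(s)$.*

The next theorem shows how the time scale depends on the weighting of past errors.

**Theorem 2:** *Let*

$$\gamma(\alpha)=\begin{cases}3/2,&\alpha=0,\\ 1,&0<\alpha<1,\\ 5/4,&\alpha=1,\\ (\alpha+2)/(\alpha+1),&\alpha>1.\end{cases}$$

*For every process as above and every $m>p$, $\mu^{\gamma(\alpha)}\tau$ is bounded in probability. For each $\alpha\ge0$, there are a process and an $m\le4$ for which it does not tend to zero in probability.*

The delay is visible in the prediction error. Let $J(n)=E[(x(n+1)-\hat x(n+1))^2]-\sigma^2$, and let $J_k(n)$ be the same quantity for the filter of order $k$.

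**Theorem 3:** *Let $\mu n/\log(1/\mu)\to\infty$. Then $J_k(n)\sim\mu\sigma^2r_0k/2$ for $k\ge p$. Under the hypotheses of Theorem 1(b),*

$$J(n)/J_p(n)\to E[K(s)]/p>1.$$

*If instead $0<\alpha<1$, then $J(n)/J_p(n)\to1$ for every process as above.*

### Conventions and Gaussian estimates

We write $t=\mu n$, $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_q$ for the $L^q$ norm. Let $\mathcal F_n$ be the history up to time $n$. Constants $C$ do not depend on $n$ or $\mu$. The symbol $\Xi$ denotes a nonnegative random variable that does not depend on $n$ and is bounded in probability as $\mu\to0$. Both may change from line to line. Thus a bound involving $\Xi$ holds for all $n$ simultaneously.

The spectral density of $x$ is bounded above and below. Hence the eigenvalues of every $R_k$ lie in a fixed interval $[\lambda,C]$ with $\lambda>0$. Also $|r_j|\le C\rho^{|j|}$ for some $\rho<1$. We use three standard facts.

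**(F1)** On Gaussian polynomials of degree at most four, all $L^q$ norms with $1\le q<\infty$ are equivalent [17]. Call $Q_i$ *local* if it is a centered polynomial of degree at most four in $x(i),\dots,x(i-m)$, with bounded deterministic coefficients. Isserlis' formula gives $|E[Q_iQ_j]|\le C\rho^{|i-j|}$, so

$$\Big\|\sum b_iQ_i\Big\|_q\le C\Big(\sum b_i^2\Big)^{1/2}.$$

For a product of four local quadratic forms, each term of Isserlis' formula links the factors in a cycle or in two pairs. The absolute mean is therefore at most $C\sum\rho^{|i_1-i_2|+|i_3-i_4|}$, summed over the three pairings of the time indices.

**(F2)** Suppose $q>2$ and $\|U(i)-U(j)\|_q\le b|i-j|^{1/2}$ on an interval of length $L$. By dyadic chaining, the oscillation of $U$ there has $L^q$ norm at most $Cb\sqrt L$. Apply this on $[0,2^j/\mu]$ for $j\ge0$, and sum with weights $2^{-3j/4}$. For local $Q_i$ this gives

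$$\Big|\sum_{i=1}^nQ_i\Big|\le\Xi\,\mu^{-1/2}(1+t)^{3/4}. \tag{3}$$

By Doob's inequality, (3) also holds for martingale differences bounded in $L^2$.

**(F3)** Let $X$ be a centered quadratic form in $x$, with symmetric square-summable coefficient matrix $M$. Then $X=\sum\nu_j(Z_j^2-1)$ with $Z_j$ i.i.d. standard normal, and $\operatorname{Var}X\ge2\lambda^2\sum M_{ij}^2$. If $M$ has bounded bandwidth and entries, then $\max|\nu_j|\le C$. In that case $\log Ee^{\zeta X}\le2\zeta^2\sum\nu_j^2$ for small $\zeta$, and $X/\sqrt{\operatorname{Var}X}$ is asymptotically standard normal whenever the variance diverges.

### Estimates for one filter

Fix $k$. Write $\phi_n=\phi_k(n)$, $R=R_k$, $H=I-\mu R$, $W_n=\phi_n\phi_n^T-R$, and

$$\Phi(n,j)=(I-\mu\phi_n\phi_n^T)\cdots(I-\mu\phi_{j+1}\phi_{j+1}^T).$$

**Lemma 1:** *For each $q<\infty$ and all small $\mu$, $\|\Phi(n,j)\|_q\le Ce^{-\lambda\mu(n-j)/4}$.*

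*Proof:* Divide the indices into $L$ blocks of a fixed length $h$ and a shorter remainder. For block $b$, let $M_b$ be the matrix product, $Y_b=\sum|\phi_i|^2$, and $X_b$ the sum of the absolute entries of $\sum W_i$. Then $Y_b\le hkr_0+X_b$.

If $X_b\ge hkr_0$, then $|M_b|\le e^{\mu Y_b}\le e^{2\mu X_b}$. Otherwise $Y_b\le2hkr_0$, and expanding the product gives $|M_b|\le1-\mu h\lambda+\mu X_b+(\mu Y_b)^2$. Since $\lambda\le r_0$, in both cases

$$|M_b|\le\exp(-\mu h\lambda/2+3\mu X_b)$$

for small $\mu$.

The sum $\sum_bX_b$ is the maximum of $2^{k^2L}$ centered quadratic forms, one for each choice of signs. By (F3),

$$Ee^{\zeta\sum X_b}\le2^{k^2L}e^{C\zeta^2Lh},$$

with $C$ independent of $h$. Choose $\zeta$ small and then $h$ large, so that the right side is at most $e^{\zeta\lambda Lh/12}$. For $6q\mu\le\zeta$, Jensen's inequality gives $\|\prod_b|M_b|\|_{2q}\le e^{-\mu\lambda Lh/4}$. The remainder has bounded $L^{2q}$ norm, and Hölder's inequality finishes the proof. □

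Let $w_k^o$ be the Wiener solution of order $k$, and set $\varepsilon_k(n)=x(n)-\phi_n^Tw_k^o$. For $k\ge p$ we have $w_k^o=a$ and $\varepsilon_k=\varepsilon$. Decompose the coefficient error $\theta(n)=w_k^o-w_k(n)$ as $\theta=\bar\theta+z+v$, where

$$\bar\theta(n)=H^nw_k^o,\qquad z(n)=-\mu\sum_{i=1}^nH^{n-i}\xi_i,\qquad \xi_i=W_i\bar\theta(i-1)+\varepsilon_k(i)\phi_i.$$

The entries of $W_i$ and $\xi_i$ are local quadratic forms. The LMS recursion gives $v(0)=0$ and

$$v(n)=(I-\mu\phi_n\phi_n^T)v(n-1)-\mu W_nz(n-1). \tag{4}$$

**Lemma 2:** *Let $\chi_i=(1+\sum_{j=0}^m|x(i-j)|)^4$. For each $q<\infty$ and all small $\mu$,*

$$\|z(n)\|_q\le C\sqrt\mu,\qquad \|v(n)\|_q\le C\mu, \tag{5}$$

$$|z(n)|/\sqrt\mu+|v(n)|/\mu\le\Xi(1+t)^{1/4}, \tag{6}$$

$$\mu\sum_{i=1}^n\chi_i\big(|\theta(i-1)|+|\theta(i-1)|^2\big)\le\Xi(1+\sqrt\mu\,t). \tag{7}$$

*Proof:* The bound on $z$ follows from (F1). Next, let $D_i$ be deterministic matrices with $|D_i|\le1$ and $b=\sum|D_i|\le C/\mu$. We claim that

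$$\Big\|\sum_iD_iW_iz(i-1)\Big\|_q\le C\sqrt{\mu b}. \tag{8}$$

By (F1), the second moment is at most

$$C\mu^2\sum_{j<i,\ j'<i'}|D_i||D_{i'}|\,e^{-\lambda\mu(i-j+i'-j')}\big(\rho^{|i-i'|+|j-j'|}+\rho^{|i-j|+|i'-j'|}+\rho^{|i-j'|+|i'-j|}\big).$$

This is at most $C\mu^2(b/\mu+b^2)\le C\mu b$. Equivalence of norms gives (8).

By (8), $v_1(n)=-\mu\sum_{i=1}^nH^{n-i}W_iz(i-1)$ has $L^q$ norm $O(\mu)$. By (4),

$$v(n)-v_1(n)=-\mu\sum_{i=1}^n\Phi(n,i)W_iv_1(i-1).$$

This is also $O(\mu)$ in $L^q$, by Lemma 1 and Hölder's inequality. Hence (5) holds.

For $0\le n-j\le2/\mu$, sum the recursions for $z$ and $v$ and use (F1), (5) and (8). We get

$$\|z(n)-z(j)\|_8\le C\mu\sqrt{n-j},\qquad\|v(n)-v(j)\|_8\le C\mu^{3/2}\sqrt{n-j}.$$

By (F2), the maximum of the left side of (6) over any interval of length $\lceil1/\mu\rceil$ has bounded eighth moment. Summing these moments over consecutive intervals $b=1,2,\dots$ with weights $b^{-2}$ proves (6).

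Finally, Lemma 1 shows that $\theta^*(n)=-\mu\sum_{i=-\infty}^n\Phi(n,i)\varepsilon_k(i)\phi_i$ is a stationary solution of the error recursion, with $\|\theta(n)-\theta^*(n)\|_q\le Ce^{-\lambda t/4}$. Letting $n\to\infty$ in (5) gives $\|\theta^*(0)\|_q\le C\sqrt\mu$. The contribution of $\theta-\theta^*$ to (7), summed over all $i$, has bounded mean. The contribution of $\theta^*$ is $t$ times a running average of a nonnegative stationary sequence with mean $O(\sqrt\mu)$. The maximal ergodic inequality bounds all these averages by $\Xi\sqrt\mu$. □

### The accumulated loss

For $k\ge p$, put $g_i=(\mu i)^\alpha$, $y(i)=\bar\theta(i)^Tz(i)$, and

$$A_k(n)=\sum_{i=1}^ng_i\frac{|\bar\theta(i-1)|^2-|\bar\theta(i)|^2}{2\mu},$$

$$N_k(n)=\sum_{i=1}^ng_i\Big[\frac{y(i-1)-y(i)}\mu+\varepsilon(i)\phi_i^T\bar\theta(i-1)\Big].$$

These are the deterministic and random parts of the cost of learning. Also put $\Delta_k(n)=l_k(n)-l_p(n)$ for every $k$, and for $k\ge p$,

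$$B_k=\int_0^\infty t^\alpha a^TR_ke^{-2tR_k}a\,dt=\frac{\Gamma(1+\alpha)}{2^{1+\alpha}}\,a^TR_k^{-\alpha}a.$$

**Lemma 3:** *For $k>p$,*

$$\Big|\Delta_k(n)-\frac{A_k(n)-A_p(n)+N_k(n)-N_p(n)}{t^\alpha}-\beta(k-p)t\Big|\le\Xi\big[(1+t)^{3/4}+\sqrt\mu\,t\big]. \tag{9}$$

*For $k\ge p$, the limit $N_k=N_k(\infty)$ exists, and for all $n\ge0$,*

$$|A_k(n)-B_k/\mu|\le C(1+\mu^{-1}e^{-\lambda t/2}),\qquad|N_k(n)-N_k|\le\Xi\mu^{-1/2}e^{-\lambda t/2}. \tag{10}$$

*For $k<p$, with $\delta_k=E[\varepsilon_k^2]-\sigma^2>0$,*

$$\mu\Delta_k(n)\ge\delta_kt/(1+\alpha)-\Xi(1+\sqrt\mu\,t). \tag{11}$$

*Proof:* We repeatedly use Abel's inequality, $|\sum_{i\le n}(i/n)^\alpha b_i|\le2\max_{j\le n}|\sum_{i\le j}b_i|$.

Let $k\ge p$. Squaring $\theta(i)=\theta(i-1)-\mu e_k(i)\phi_i$ gives the energy identity

$$e_k(i)^2-\varepsilon(i)^2=\frac{|\theta(i-1)|^2-|\theta(i)|^2}{2\mu}+\varepsilon(i)\phi_i^T\theta(i-1)+\frac\mu2e_k(i)^2|\phi_i|^2.$$

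Multiply by $(i/n)^\alpha=g_i/t^\alpha$, sum, and subtract $t^{-\alpha}(A_k(n)+N_k(n))$. Three weighted sums remain.

1. The first has as its terms the successive differences of $(2\bar\theta^Tv+|z+v|^2)/(2\mu)$. By (6), its size is at most $\Xi(1+t)^{1/2}$.
2. The second has terms $\varepsilon(i)\phi_i^T(z(i-1)+v(i-1))$. These are martingale differences of $L^2$ norm $O(\sqrt\mu)$. By (3), its size is at most $\Xi(1+t)^{3/4}$.
3. The third has terms $\frac\mu2e_k(i)^2|\phi_i|^2$. Replacing $e_k$ by $\varepsilon$ costs at most $\Xi(1+\sqrt\mu\,t)$, by (7). The variable $\varepsilon(i)^2|\phi_i|^2-\sigma^2kr_0$ is local, so (3) applies to it. The mean contributes $\beta kt+O(\mu)$.

Subtracting the same expansion for order $p$ proves (9).

Next, $\mu A_k(n)=\mu\sum_{i\le n}g_i\,a^TH^{2i-2}(R-\mu R^2/2)a$. After diagonalizing $R$, this is, up to $O(\mu)$, the integral defining $B_k$ restricted to $[0,t]$. This gives the first bound in (10). For the second, sum by parts, using (6) for $y$ and (3) for $\sum\varepsilon(i)\phi_i$. The tail of the series for $N_k$ is then at most

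$$\Xi\mu^{-1/2}\Big[g_{n+1}(1+t)e^{-\lambda t}+\sum_{i>n}(g_{i+1}-g_i+\mu g_i)(1+\mu i)e^{-\lambda\mu i}\Big]\le\Xi\mu^{-1/2}e^{-\lambda t/2}.$$

For $k<p$, use (7) to replace $e_k^2-e_p^2$ by $\varepsilon_k^2-\varepsilon^2$. Apply (3) to $\varepsilon_k^2-\varepsilon^2-\delta_k$, and note that $\sum(i/n)^\alpha\ge n/(1+\alpha)$. This proves (11). □

Taking $n=0$ in (10) gives $|N_k|\le\Xi\mu^{-1/2}$. For $k>p$ and $t\ge1$, (9) and (10) give

$$\Delta_k(n)=t^{-\alpha}\Big[\frac{B_k-B_p}\mu+N_k-N_p\Big]+\beta(k-p)t+\mathcal E,$$

$$|\mathcal E|\le\Xi\big[\mu^{-1}t^{-\alpha}e^{-\lambda t/2}+t^{3/4}+\sqrt\mu\,t\big]. \tag{12}$$

Recall that $u_p(n+1)=1/\sum_ke^{-c\Delta_k(n)}$. By (11), if $t_0$ is large and $\mu$ is small, then with probability close to one the orders $k<p$ have $\Delta_k(n)\ge n/C$ for all $t\ge t_0$. We can therefore disregard these orders in the next two proofs.

### Proofs of the theorems

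**Proof of Theorem 1:** For $\alpha=0$, all the $B_k$ equal $|a|^2/2$. The terms involving $y$ telescope, leaving

$$N_k=\sum_{i\ge1}\varepsilon(i)\phi_k(i)^T(I-\mu R_k)^{i-1}a.$$

The summands are martingale differences, so $\mu E[N_jN_k]$ converges to (2). Applying (F3) to linear combinations shows that $\sqrt\mu\,(N_p,\dots,N_m)\to(G_p,\dots,G_m)$ in distribution.

Define $T_\mu$ as $T$ with $G_k$ replaced by $\sqrt\mu N_k$. Then $T_\mu\to T$ in distribution. Put $s=\mu^{3/2}n$ and fix $s_0>0$. By (12),

$$\sqrt\mu\,\Delta_k(n)=\sqrt\mu(N_k-N_p)+\beta(k-p)s+s\,o_P(1),$$

where the $o_P(1)$ term is uniform over $s\ge s_0$.

Since $T_\mu$ is bounded in probability, the following hold with probability tending to one.

- For all $s\ge T_\mu+s_0$ and all $k>p$, we have $\sqrt\mu\Delta_k\ge\beta s_0/2$.
- If $T_\mu>2s_0$, the order attaining $T_\mu$ has $\sqrt\mu\Delta_k\le-\beta s_0/2$ at $n=\lceil\mu^{-3/2}(T_\mu-s_0)\rceil$.

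Together they give $|\mu^{3/2}\tau-T_\mu|\le2s_0$. As $s_0$ is arbitrary, the limit in (a) follows.

The Yule–Walker equations give $R_ka=[r_1,\dots,r_k]^T$. If $r_i\ne0$ for some $j<i\le k$, the curves $e^{-tR_j}a$ and $e^{-tR_k}a$ therefore have different derivatives at zero. By (2), $G_j-G_k$ then has positive variance. Taking $j=p$ and $k=m$ gives $\Pr(T>0)\ge1/2$.

If $r_{p+1},\dots,r_{2p}$ all vanished, we could run the recursion $r_j=\sum_ia_ir_{j-i}$ backward, since $a_p\ne0$, and obtain $r_0=0$. This is impossible, which completes (a).

Under the hypotheses of (b), $\sqrt\mu\,\mathcal E\to0$ in probability in (12). Every difference $G_j-G_k$ with $j\ne k$ has a density, so $K(s)$ is almost surely unique. The gaps between losses are of order $\mu^{-1/2}$, and the convergence of the weights follows.

It remains to show that each order can win. The $G_k$ are distinct and have the same variance $\sigma^2|a|^2/2$, so $E[G_jG_k]<E[G_k^2]$ for $j\ne k$. The support of $G$ contains the point with coordinates $-M\,E[G_jG_k]$, $p\le j\le m$, for every $M$. For large $M$, we have $K(s)=k$ throughout a neighborhood of this point. □

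**Proof of Theorem 2:** The case $\alpha=0$ follows from Theorem 1, with $p=1$ and $m=2$ for the lower bound. Let $\alpha>0$.

*Comparison of learning costs.* For $k>p$ and $\zeta\ge0$,

$$a^T(R_k+\zeta I)^{-1}a=\max_f\big[2a^Tf-f^T(R_k+\zeta I)f\big]\ge a^T(R_p+\zeta I)^{-1}a, \tag{13}$$

as we see by restricting $f$ to its first $p$ coordinates. Equality holds exactly when $(R_k+\zeta I)^{-1}a$ vanishes beyond coordinate $p$. Taking $\zeta=0$ gives $B_k\ge B_p$ for $\alpha=1$. For $0<\alpha<1$, the formula

$$R^{-\alpha}=\frac{\sin\pi\alpha}\pi\int_0^\infty\zeta^{-\alpha}(R+\zeta I)^{-1}d\zeta$$

gives $B_k>B_p$, unless equality holds in (13) for all $\zeta$.

In that exceptional case, expansion in $1/\zeta$ shows that every $R_k^ja$ vanishes beyond coordinate $p$. By induction $R_k^ja=R_p^ja$, so orders $k$ and $p$ have the same $\bar\theta$. They also have the same $y$, because

$$y(i)=-\mu\sum_{j=1}^i\bar\theta(2i-j)^T\xi_j \tag{14}$$

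then involves only the first $p$ coordinates of the regressors. Hence $A_k(n)=A_p(n)$ and $N_k(n)=N_p(n)$ for all $n$.

*Upper bounds.* Restrict to the event that the variables $\Xi$ are below a large constant. Take $t_0$ large and then $\mu$ small. We claim that $\Delta_k(n)\ge\beta t/2$ for all $k>p$ in the following ranges.

- If $0<\alpha<1$, the range is $t\ge t_0$. When $B_k>B_p$, the term $(B_k-B_p)/\mu$ in (12) dominates both $N_k-N_p$ and the exponential error. In the exceptional case, use (9).
- If $\alpha=1$, the range is $t\ge t_0\mu^{-1/4}$. Here $B_k\ge B_p$ and $|N_k-N_p|/t\le\Xi t/t_0^2$.
- If $\alpha>1$, the range is $t\ge t_0\mu^{-1/(1+\alpha)}$. Here the first term of (12) has size at most $\Xi t/t_0^{1+\alpha}$.

In each case the remaining errors are a small fraction of $t$, so the claim holds. Thus $u_p\ge1-\eta$ throughout the range, and $\tau\le t_0\mu^{-\gamma(\alpha)}$.

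*Lower bound for $0<\alpha<1$.* Take $p=1$ and $m=2$, so that $r_2\ne0$. The functions $a^TR_ke^{-2tR_k}a$, $k=1,2$, agree at $t=0$. The derivative at zero is smaller by $2r_2^2$ for $k=2$. By (9), for a small fixed $t>0$, $\mu\Delta_2(\lceil t/\mu\rceil)$ converges in probability to a negative constant. Hence $\Pr(\tau\ge t/\mu)\to1$.

*A family of processes for $\alpha\ge1$.* Take $p=3$, $m=4$ and

$$a=\delta\,[2,\ 2,\ -1+\kappa\delta]^T,\qquad\kappa=3(\alpha-1)/2.$$

For small $\delta>0$ this autoregression is stable. Choose $\sigma$ so that $r_0=1$. The Yule–Walker equations give $r_j=a_j+O(\delta^2)$ for $1\le j\le3$.

Write $R_k=I+U_k$. Let $P$ reverse three coordinates, and note that $P$ commutes with $R_3$. Put $b=[r_3,r_2,r_1]^T=PR_3a$, so that

$$U_4=\begin{bmatrix}U_3&b\\ b^T&0\end{bmatrix}.$$

We have $a^TPa=4\kappa\delta^3$ and $U_3a=\delta^2[2,2,8]^T+O(\delta^3)$. Therefore

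$$\omega_0:=b^Ta=r_4=6(\alpha+2)\delta^3+O(\delta^4),\qquad\omega_1:=b^TU_3a=18\delta^3+O(\delta^4).$$

*Lower bound for $\alpha>1$.* Block multiplication gives $U_4a=(U_3a,\ \omega_0)$ and $U_4^2a=(U_3^2a+\omega_0b,\ \omega_1)$. For $j=0,\dots,4$, the differences $a^TU_4^ja-a^TU_3^ja$ are thus

$$0,\quad0,\quad\omega_0^2,\quad2\omega_0\omega_1,\quad\omega_1^2+O(\delta^7).$$

In the binomial series for $a^T(I+U_k)^{-\alpha}a$, the terms with $j\ge5$ total $O(\delta^7)$. Consequently,

$$\begin{aligned}a^TR_4^{-\alpha}a-a^TR_3^{-\alpha}a&=\binom{-\alpha}2\omega_0^2+2\binom{-\alpha}3\omega_0\omega_1+\binom{-\alpha}4\omega_1^2+O(\delta^7)\\&=-\tfrac92(\alpha-1)\alpha(\alpha+1)(\alpha+2)\,\delta^6+O(\delta^7).\end{aligned}$$

Fix $\delta$ small enough that $B_4<B_3$, and then $t_1>0$ with $\beta t_1^{1+\alpha}<B_3-B_4$. By (12), $\Delta_4(n)\to-\infty$ in probability at $n=\lceil t_1\mu^{-\gamma(\alpha)}\rceil$. This proves the lower bound.

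*Lower bound for $\alpha=1$.* Now $\kappa=0$, so $b^TR_3^{-1}a=a^TPa=0$. Hence $R_4^{-1}a=(R_3^{-1}a,\,0)$, and $B_4=B_3$ exactly. Fix $\delta$ small enough that $r_4\ne0$.

Summation by parts and (14) give

$$N_k=\sum_{j\ge1}\Big[\mu j\,\varepsilon(j)\phi_j^T\bar\theta(j-1)-\xi_j^T(2R-\mu R^2)^{-1}\bar\theta(j)\Big].$$

Thus $N_4-N_3$ is a centered quadratic form with bounded bandwidth and entries. The monomial $x(j)x(j-4)$ occurs only in the $j$th term of $N_4$. As $\mu j\to t$, its coefficient converges, uniformly for bounded $t$, to the fourth coordinate $F(t)$ of

$$\big(tI-\tfrac12R_4^{-1}\big)e^{-tR_4}a.$$

Since $F''(0)=-\frac52r_4\ne0$, this function is not identically zero. By (F3), $\operatorname{Var}(N_4-N_3)\ge1/(C\mu)$, and the standardized difference is asymptotically normal. So for some $b_0>0$ and all small $\mu$,

$$\Pr\big(N_4-N_3\le-b_0\mu^{-1/2}\big)\ge1/3.$$

Choose $t_1>0$ with $\beta t_1^2<b_0$, and apply (12) at $n=\lceil t_1\mu^{-5/4}\rceil$. We obtain $\liminf\Pr(\tau\ge t_1\mu^{-5/4})\ge1/3$. □

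**Proof of Theorem 3:** Write $d_k=e_k(n+1)-\varepsilon(n+1)$ and $u_k=u_k(n+1)$. Both are $\mathcal F_n$-measurable. Hence $J_k=E[d_k^2]$ and $J=E[(\sum_ku_kd_k)^2]$.

First let $k<p$. In $\Delta_k(n)$, replace the errors of orders $k$ and $p$ by the errors obtained with $\bar\theta$ in place of $\theta$. By (5) and (F1), $\Delta_k(n)$ is a deterministic quantity of at least $\delta_kn/(1+\alpha)-C/\mu$, plus a term of $L^8$ norm at most $Cn\sqrt\mu$. Markov's inequality gives

$$\Pr\big(\Delta_k(n)<\delta_kn/(2+2\alpha)\big)\le C\mu^4.$$

Since $u_k\le\min(1,e^{-c\Delta_k(n)})$ and $\|d_k\|_4\le C$, we get $\|u_kd_k\|_2=o(\sqrt\mu)$.

Now let $k\ge p$. Then $\|d_k\|_4\le C\sqrt\mu$ by (5). Put $n_0=\lfloor n/2\rfloor$, $h=\lfloor\mu^{-1/2}\rfloor$, and

$$\tilde z=-\mu\sum_{n_0<i\le n-h}H^{n-i}\varepsilon(i)\phi_i.$$

The quantity $e^{-\lambda\mu n_0}$ is smaller than any power of $\mu$, so (5) and (F1) give $\|\theta(n)-\tilde z\|_4=O(\mu^{3/4})$. For a stable autoregression, $E[\phi_i\phi_i^T\mid\mathcal F_j]-R$ decays geometrically in $i-j$ in every $L^q$.

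Let $S\in\mathcal F_{n_0}$. Condition first on $\mathcal F_{n-h}$, then use martingale orthogonality, and then condition on $\mathcal F_{n_0}$. Uniformly in $S$,

$$\begin{aligned}E[1_Sd_k^2]&=E[1_S\,\tilde z^TR\tilde z]+o(\mu)\\&=\Pr(S)\,\mu^2\sigma^2\sum_{j=h}^{n-n_0-1}\operatorname{tr}(R^2H^{2j})+o(\mu)\\&=\Pr(S)\,\mu\sigma^2r_0k/2+o(\mu).\end{aligned} \tag{15}$$

Taking $S$ to be the whole space gives the formula for $J_k$.

Under the hypotheses of Theorem 1(b), let $S_k$ be the event that $k$ is the first minimizer of $\sqrt\mu N_j(n_0)+\beta js$ over $p\le j\le m$. These events form a partition in $\mathcal F_{n_0}$. By (10) and (12), $u_k-1_{S_k}\to0$ in probability, hence in $L^4$, and $\Pr(S_k)\to\Pr(K(s)=k)$. Therefore $J=\sum_kE[1_{S_k}d_k^2]+o(\mu)$, and (15) gives the stated ratio.

If $0<\alpha<1$, Theorem 2 gives $u_p\to1$ in probability. The same argument then yields $J=J_p+o(\mu)$. □

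## IV. EXAMPLES

Take $p=1$, $m=2$ and $r_0=1$, with $0<|a|<1$. The eigenvalues of $R_2$ are $1\pm a$, and (2) gives $\operatorname{Var}(G_1-G_2)=\sigma^2a^4/(4-a^2)$. For the original algorithm, with $Z$ standard normal,

$$\mu^{3/2}\tau\to s_aZ_+,\qquad s_a=\frac{2a^2}{\sqrt{(1-a^2)(4-a^2)}}.$$

At $n\sim s\mu^{-3/2}$, the ratio $J/J_1$ tends to $1+\Pr(Z>s/s_a)$. In the range $\mu^{-1}\log(1/\mu)\ll n\ll\mu^{-3/2}$, both filters are in steady state, yet the mixture chooses between them as if by a fair coin. Its excess MSE there is asymptotically $3/2$ times that of the first-order filter.

The stationary experiment in [1] has $p=4$ and $m=10\ge2p$, so $\Pr(T>0)\ge1/2$ for that process. This is a small-step statement and makes no numerical prediction at the step size used there. That experiment also includes two hard selection rules, one of which has a penalty of order $\log n$. Under the hypotheses of Theorem 1(b), the loss gaps are of order $\mu^{-1/2}$. Both rules therefore select an order with the same limit law $K(s)$.

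Lemma 3 also describes the early transient. For $\alpha=0$, $k>p$ and fixed $t>0$,

$$\mu\Delta_k(\lceil t/\mu\rceil)\to\tfrac12\big(|e^{-tR_p}a|^2-|e^{-tR_k}a|^2\big)$$

in probability. Among the sufficiently long filters, the original algorithm thus initially prefers the one whose coefficients are *farthest* from the true ones.

## V. CONCLUSION

For a fixed Gaussian autoregression and filters started from zero, the learning costs of all sufficiently long LMS predictors agree to leading order. When $m\ge2p$, this tie delays the LMS-Bayesian mixture until the scale $\mu^{-3/2}$, with limiting probability at least $1/2$. Power weights make the learning cost proportional to $a^TR_k^{-\alpha}a$. They restore the scale $1/\mu$ for all such processes exactly when $0<\alpha<1$, so square-root weighting is sufficient and linear weighting is not. The constants depend on the process, on $m$ and on $\alpha$. We have not treated nonstationary data or a number of filters that grows as $\mu\to0$.

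## VI. REFERENCES

[1] S. S. Kozat and A. C. Singer, "A performance-weighted mixture of LMS filters," in *Proc. ICASSP*, 2009.

[2] S. S. Kozat and A. C. Singer, "Multi-stage adaptive signal processing algorithms," in *Proc. Sensor Array and Multichannel Signal Process. Workshop*, 2000, pp. 380–384.

[3] A. C. Singer and M. Feder, "Universal linear prediction by model order weighting," *IEEE Trans. Signal Process.*, vol. 47, pp. 2685–2699, 1999.

[4] E. M. Hemerly and M. H. A. Davis, "Strong consistency of the PLS criterion for order determination of autoregressive processes," *Ann. Statist.*, vol. 17, 1989.

[5] C. Z. Wei, "On predictive least squares principles," *Ann. Statist.*, vol. 20, 1992.

[6] J. Arenas-García, A. R. Figueiras-Vidal, and A. H. Sayed, "Mean-square performance of a convex combination of two adaptive filters," *IEEE Trans. Signal Process.*, vol. 54, pp. 1078–1090, 2006.

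[7] S. S. Kozat, A. T. Erdogan, A. C. Singer, and A. H. Sayed, "Transient analysis of adaptive affine combinations," *IEEE Trans. Signal Process.*, vol. 59, no. 12, 2011.

[8] T. van Erven, P. Grünwald, and S. de Rooij, "Catching up faster by switching sooner: A prequential solution to the AIC-BIC dilemma," arXiv:0807.1005, 2008.

[9] C.-K. Ing, "Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series," *Ann. Statist.*, vol. 35, pp. 1238–1277, 2007.

[10] T. Zhang and J. Lei, "Online estimation with rolling validation: Adaptive nonparametric estimation with streaming data," arXiv preprint, 2023. See also J. Lei, "A modern theory of cross-validation through the lens of stability," arXiv:2505.23592, Sec. 3.2.

[11] A. H. Sayed, *Fundamentals of Adaptive Filtering*, Wiley, 2003.

[12] R. Bhatia, *Matrix Analysis*, Springer, 1997, Ch. V.

[13] L. Guo, L. Ljung, and G.-J. Wang, "Necessary and sufficient conditions for stability of LMS," *IEEE Trans. Automat. Control*, vol. 42, 1997.

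[14] R. Aguech, E. Moulines, and P. Priouret, "On a perturbation approach for the analysis of stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 39, 2000.

[15] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai, "On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning," in *Proc. COLT*, 2021.

[16] X. Li and W. B. Wu, "Gaussian limits for SGD without stationary moments," arXiv:2610.05599, 2026.

[17] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
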